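# The Memory Cost of Reducing Sampling Error in Batch Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch TD(0) weights each action by how often it was sampled. PSEC-TD(0) (Pavse et al., 2020) removes the resulting policy sampling error, but it needs a table over state-action pairs, whereas TD(0) stores only state values. This paper determines how much of that memory is necessary. Consider $S$ states, $A$ actions, and an algorithm that reads a batch of $m$ episodes $P$ times while keeping $M$ bits, with $PM\le SA$. Let $R_{\rm TD}/m$ and $R_{\rm PSEC}/m$ be the mean squared errors of the two methods. For large batches with balanced visitation, we show that the best error that can be guaranteed is

$$\frac1m\min\Big\{R_{\rm TD},\ \frac{SA}{PM}\,R_{\rm PSEC}\Big\},$$

up to constants and a factor $\log^2(2SA/PM)$. Well below the crossover, TD(0) is optimal including its leading constant, even among algorithms that know the policy. The lower bound allows any computation and any number of presentations of the batch. A windowed form of PSEC-TD(0) attains the second term.

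## 1 Introduction

Many reinforcement learning (RL) methods depend on estimating the value function of a policy from limited data. Temporal difference (TD) learning (Sutton, 1988) is the standard tool, in part because it stores so little. It is not, however, the most data efficient tool. Pavse et al. (2020) split the error of batch TD(0) into *transition sampling error* and *policy sampling error*, and removed the second using the known action probabilities. They noted that their method, PSEC-TD(0), pays for this with storage proportional to the number of state-action pairs.

In this work, we ask whether that payment can be avoided. For example, take one state with $A$ equally likely actions, half of which pay 1 and half 0. With a small probability $\delta$, the environment executes a random action in place of the chosen one. From $m$ samples, TD(0) has mean squared error $1/(4m)$ and PSEC-TD(0) has about $\delta/(2m)$.

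An algorithm with $\kappa A$ bits can follow a fraction $\kappa$ of the actions at a time, which gives error of order $\delta/(\kappa m)$. One might hope to do much better by hashing, by learning a compressed control variate, or by revisiting the batch. We prove that no such method exists, here or in multi-step environments. In particular, beating TD(0) by any fixed percentage requires passes times memory of about $\delta A$.

Our contributions are as follows:

1. A lower bound for every memory-limited, multi-pass value prediction algorithm, stated in terms of the error of TD(0) on the instance (Theorem 2).
2. A proof that batch TD(0) is optimal, with the exact constant, below a memory threshold set by the transition noise (Corollary 1).
3. Windowed PSEC-TD(0), which uses $O(1)$ bits per pair that it follows (Theorem 3).
4. The resulting trade-off between memory, presentations and error, tight up to a squared logarithm (Corollary 2).

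## 2 Background

This section fixes notation and defines the prediction problem with limited memory.

### 2.1 Notation and Definitions

We consider an episodic Markov decision process (MDP) with horizon $H$ and discount $\gamma\in[0,1]$. The time step is part of the state, so the $S$ states form $H$ layers. There are $A$ actions and $N=SA$ state-action pairs. Rewards lie in a finite subset of $[0,1]$.

Taking $a$ in $s$ produces an *outcome* $o=(r,s')$ with law $q_{s,a}$. The policy $\pi$ induces a Markov reward process (MRP) with outcome laws $\bar q_s=\sum_a\pi(a|s)q_{s,a}$ and value function $v$. Terminal states have value zero.

Let $d(s)$ be the probability that an episode visits $s$, and put $\|u\|^2=\sum_x d(x)u(x)^2$. Let $G(x,s)\in[0,1]$ be the expected discounted number of visits to $s$ starting from $x$, and write $G_s=G(\cdot,s)$. Summing layer by layer gives

$$d(s)\le\|G_s\|^2\le\sum_x d(x)G(x,s)\le Hd(s).\tag{1}$$

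The TD error of an outcome is $e_s(o)=r+\gamma v(s')-v(s)$. Its total variance, and the part due to transitions, are

$$V(s)=\operatorname{Var}_{\bar q_s}(e_s),\qquad \sigma^2(s)=\sum_a\pi(a|s)\operatorname{Var}_{q_{s,a}}(e_s).$$

**Definition 1.** *Regular MDP.* An MDP with policy $\pi$ is $\Lambda$-regular if $\frac1{\Lambda N}\le d(s)\pi(a|s)\le\frac\Lambda N$ for all $s,a$.

Regularity implies $H\le\Lambda$, $\frac1{\Lambda S}\le d(s)\le\frac\Lambda S$ and $\pi(a|s)\le\Lambda^2/A$. Constants $c,C$ depend only on $\Lambda$, and $C_\varepsilon$ depends also on $\varepsilon$. Logarithms are base 2.

### 2.2 Batch Value Prediction with Limited Memory

The batch consists of $m\ge2$ independent on-policy episodes. The mean squared value error of an estimate is $\operatorname{MSVE}=\|\hat v-v\|^2$.

**Definition 2.** *$(P,M)$-Algorithm.* A $(P,M)$-algorithm is presented with the batch $P$ times, in the same order. It keeps at most $M$ bits between consecutive episodes and computes $\hat v$ from its final memory. Access to $\pi$, the layers, a clock and random bits is free, and computation is unrestricted. Its *memory fraction* is $\kappa=PM/N$.

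### 2.3 Batch TD(0) and PSEC-TD(0)

At the fixed point of tabular batch TD(0), $\hat v(s)$ is the average of $r+\gamma\hat v(s')$ over the visits to $s$ (zero if there are none). This can be computed backward, one layer per presentation, with $P=H$ and $M=O(S\log m)$. PSEC-TD(0) instead averages within each action and then weights the actions by $\pi$.

**Definition 3.** *Error Constants.*

$$R_{\rm TD}=\sum_s\frac{\|G_s\|^2V(s)}{d(s)},\qquad R_{\rm PSEC}=\sum_s\frac{\|G_s\|^2\sigma^2(s)}{d(s)}.$$

These are the familiar asymptotic errors of the two fixed points, multiplied by $m$. Their difference is the policy sampling error. By (1), $R_{\rm PSEC}\le R_{\rm TD}\le CS$, and $R_{\rm TD}$ has order $S$ whenever the average of $V(s)$ has order one.

## 3 Optimality of Batch TD(0) under Limited Memory

In this section, we show that an algorithm with little memory cannot profit from knowing the policy. We first record the error of TD(0) in the uniform form we need. The proof is in Appendix B.

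**Theorem 1 (Batch TD(0) Error).** *For every $\varepsilon>0$ and every $\Lambda$-regular MDP, if $m\ge C_\varepsilon S\log m$, then batch TD(0) satisfies $\mathbb E\operatorname{MSVE}\le(R_{\rm TD}+\varepsilon S)/m$.*

The lower bound depends on how noisy the environment is.

**Definition 4.** *Noisy MDP.* For $0<\delta\le1/2$, a $\Lambda$-regular MDP is $\delta$-noisy if $\delta\bar q_s\le q_{s,a}\le\Lambda\bar q_s$ for all $s,a$.

The main example is a *slippery* MDP. Start from a deterministic MDP in which every possible outcome has probability at least $1/\Lambda$ under $\pi$. With probability $\delta$, replace the chosen action by a fresh draw from $\pi$. The result is $\delta$-noisy, and $R_{\rm PSEC}=(2\delta-\delta^2)R_{\rm TD}$.

No lower bound can hold for a single MDP, since the answer could be built into the algorithm. We therefore hide which action is which, and perturb the dynamics slightly.

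**Definition 5.** *Resampled Family.* Fix a $\delta$-noisy MDP, called the template. Independently for each pair $(s,a)$, draw $b\sim\pi(\cdot|s)$ and set $f_{s,a}=q_{s,b}$. Independently for each state, draw $\theta_s\in[-\theta_0,\theta_0]$ with density proportional to $(\theta_0^2-\theta^2)^2$, where $\theta_0=\delta A^{-1/4}$. The resampled MDP has the same policy and initial distribution, and outcome laws

$$q'_{s,a}(o)=f_{s,a}(o)+\theta_s\,\bar q_s(o)\,e_s(o).$$

For large $A$ these are probability distributions, and the induced MRP is close to that of the template (Lemma 2). The algorithm may know the template.

**Theorem 2 (Memory Lower Bound).** *Let $\varepsilon>0$ and fix a $\delta$-noisy template. Suppose that $m\ge N/\delta^2$ and $C_\varepsilon S\log m\le PM\le N$. On average over the resampled family, every $(P,M)$-algorithm satisfies*

$$\mathbb E\operatorname{MSVE}\ \ge\ \frac1m\cdot\frac{R_{\rm TD}^2}{R_{\rm TD}+S\left(\varepsilon+C_\varepsilon\,\dfrac{\kappa\log^2(2/\kappa)}{\delta}\right)}-\frac1{m^2}.$$

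The proof is in Appendix C. Algorithms with less memory are covered by padding $M$.

To see why $\kappa/\delta$ appears, view a fraction $\delta$ of the transitions as slips, whose outcomes ignore the action. An observer who knows what each action normally does can recognize slips, and gains Fisher information of order $\delta^{-2}$ from each. An algorithm without that table must spend memory on ordinary transitions and slips alike. We show that it gains at most about what it would from recognizing a fraction $\kappa$ of the $\delta m$ slips.

**Corollary 1 (Optimality of Batch TD(0)).** *Under the conditions of Theorem 2, suppose also that $C_\varepsilon\,\kappa\log^2(2/\kappa)\le\delta$. On average over the resampled family, the MSVE of every $(P,M)$-algorithm is at least that of batch TD(0) minus $\varepsilon S/m$.*

For instance, take $P=H$ and $M=\Theta(S\log m)$, the resources of TD(0), with $m$ polynomial in $N$. The corollary allows $\delta=\operatorname{polylog}(N)/A$. On slippery templates with $R_{\rm TD}$ of order $S$, every such algorithm is then worse than PSEC-TD(0) by a factor $A/\operatorname{polylog}(N)$.

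## 4 Batch Windowed PSEC-TD(0)

In this section, we give an algorithm that nearly meets Theorem 2. It follows one *window* of $B$ pairs at a time and accepts exactly $k$ transitions from each pair. On the accepted data the empirical policy is uniform, so the PSEC weights are known in advance.

Counting to $k$ would cost $\log k$ bits per pair. Instead, the algorithm issues credits more slowly than transitions arrive, and stores only the unspent credits. Set

$$B=\lfloor M/8\rfloor,\quad g=\Big\lceil\frac{N/B+H}{P}\Big\rceil,\quad T=\lfloor m/g\rfloor,\quad \Delta=\lceil4\Lambda N\rceil,\quad k=\Big\lfloor\frac T{2\Delta}\Big\rfloor.$$

Each presentation supplies $g$ segments of $T$ episodes.

> **Algorithm 1: Batch Windowed PSEC-TD(0)**
>
> 1. Set $\hat v\leftarrow0$. Split each layer's pairs into as few windows of size at most $B$ as possible.
> 2. For each window, from the last layer to the first, read the next segment:
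>    - Before episodes $1,\Delta+1,\dots,(k-1)\Delta+1$ of the segment, give each pair in the window one credit.
>    - On a transition $(s,a,r,s')$ whose pair holds a credit, spend one credit and add $\pi(a|s)\,(r+\gamma\hat v(s'))/k$ to $\hat v(s)$.
>    - If more than $3B$ credits are ever unspent, or any remain when the segment ends, abort and return $0$.
> 3. Return $\hat v$.

### 4.1 Error of Batch Windowed PSEC-TD(0)

The following bound needs no noise condition. The proof is in Appendix D.

**Theorem 3 (Batch Windowed PSEC-TD(0) Error).** *Suppose that $M\ge CS\log m$, $\kappa\le1$ and $\kappa m\ge CN\log m$. Then Algorithm 1 is a $(P,M)$-algorithm, and on every $\Lambda$-regular MDP*

$$\mathbb E\operatorname{MSVE}\le\frac{C\,R_{\rm PSEC}}{\kappa m}+\frac1{m^2}.$$

### 4.2 The Trade-off between Memory and Error

Fix $S$, $A$ and $\Lambda\ge3$. Let $\mathcal E^*$ be the smallest worst-case expected MSVE of a $(P,M)$-algorithm over the $\Lambda$-regular MDPs with $R_{\rm PSEC}\le\delta S$, where $0<\delta\le1/2$.

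**Corollary 2 (Memory-Error Trade-off).** *Suppose that the conditions of Theorem 3 hold, $P\ge\Lambda$, and $m\ge N/\delta^2$. Then*

$$c\,\frac Sm\min\Big\{1,\frac{\delta}{\kappa\log^2(2/\kappa)}\Big\}\ \le\ \mathcal E^*\ \le\ C\,\frac Sm\min\Big\{1,\frac\delta\kappa\Big\}.$$

*The same bounds hold for the best average error on the resampled family of every slippery template with $R_{\rm TD}\ge S/\Lambda$.*

Up to the logarithm, presentations and memory therefore matter only through their product. Policy sampling error starts to be removable when $PM/N$ reaches $R_{\rm PSEC}/R_{\rm TD}$, the share of the error that is due to transitions. Both corollaries are proved in Appendix E.

## 5 Related Work

In this section, we discuss work on sampling error in value estimation and on inference with limited memory.

Estimating a known sampling distribution can lower variance (Hirano et al., 2003; Hanna et al., 2019), and Pavse et al. (2020) brought this idea to TD learning. The constant $R_{\rm PSEC}$ is the value-function form of the efficiency bound of Jiang and Li (2016), which the tabular plug-in estimator attains (Yin and Wang, 2020). Khamaru et al. (2021) and Cheikhi and Russo (2023) study instance-dependent error when only the MRP is observed, and Theorem 1 is a routine variant of such results. Pan and Schölkopf (2026) reduce the variance of TD with advantage control variates. None of these works bounds the memory that the improvement requires.

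The closest lower bound is due to Lyu and Huang (2026), in their work on entropy estimation. They bound the Fisher information that a one-pass algorithm retains about the amplitude of hidden signs, at a constant noise level and with no logarithmic loss. Their proof marks samples and subtracts products of prediction errors, and Appendices C.2 and C.4 use the same two devices. Our result allows many passes, has the correct dependence on vanishing noise, and identifies a leading constant.

Hadar et al. (2019) treat two parties who estimate a correlation interactively. Near correlation $1-\delta$, their information per bit has order $\delta^{-2}$, and this is attainable. Our trade-off needs order $\delta^{-1}$. We obtain it with the conditioning and cut-and-paste methods of Bar-Yossef et al. (2004). We also use the two-sided conditioning of Barak et al. (2010), the van Trees argument (Gill and Levit, 1995), and the view of a compressed score as a conditional mean (Barnes et al., 2020).

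Other memory bounds concern distribution testing (Diakonikolas et al., 2019; Li and Lyu, 2025), the coin and needle problems (Braverman et al., 2024), and Boolean functions under random queries (Raz and Zhan, 2020; Dinur, 2024; Garg et al., 2026). To our knowledge, no earlier result gives the trade-off in Corollary 2, even for a single state.

## 6 Summary and Discussion

We showed that the storage used by PSEC-TD(0) is inherent in what it achieves. With little memory, batch TD(0) is optimal although it ignores the policy. With more, the best error falls in inverse proportion to $PM$ until it reaches the order of the error of PSEC-TD(0).

The results have limitations. They concern tabular, on-policy prediction with balanced visitation and $A\ge C\log m$, and we have not optimized the dependence on the horizon. The lower bound assumes that every presentation uses the same order. It also needs some noise condition, since Theorem 3 gives essentially zero error in deterministic MDPs. Finally, the two bounds are shown to match only for large batches.

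Natural next steps are to remove the factor $\log^2(2/\kappa)$, to allow reshuffling between presentations, and to find the quantity that replaces $N$ under function approximation.

## Appendix A: Notation and Preliminaries for Proofs

We index pairs by $i=(s,a)$. For a random value function $Z$, put $\|Z\|_2^2=\mathbb E\|Z\|^2$. Primes on $d,v,V,G,q$ and $R_{\rm TD}$ mark the quantities of a second process on the same states.

The second MRP is *$\eta$-close* to the given one if both of the following hold:

- $d'(s)\in[(1-\eta)d(s),(1+\eta)d(s)]$ for all $s$.
- At every state, the two outcome laws give expectations within $\eta$ of each other for $r+\gamma v(s')$, for its square, and for each of the $S$ functions $G(s',y)$.

**Lemma 1.** *If the given MRP comes from a $\Lambda$-regular MDP and the second is $\eta$-close with $\eta\le1/2$, then $\|G'_s\|^2\le\|G_s\|^2+C\eta\,d(s)$ and $R'_{\rm TD}\le R_{\rm TD}+C\eta S$.*

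*Proof.* Backward induction gives $|v'-v|\le H\eta$ and $|G'-G|\le H\eta$ entrywise. Hence $|V'-V|\le C\eta$. Applying (1) to both processes,

$$\|G'_s\|^2-\|G_s\|^2\le H\eta\sum_xd(x)\big(G'(x,s)+G(x,s)\big)\le C\eta\,d(s).$$

Substitute these bounds into Definition 3. ∎

**Lemma 2.** *If $m\ge N$ and $A\ge C_\eta\log m$, the resampled MRP is $\eta$-close to the template with probability at least $1-m^{-4}$.*

*Proof.* Each $f_{s,a}$ has mean $\bar q_s$, and $\pi(a|s)\le\Lambda^2/A$. Hoeffding's inequality and a union bound give the conditions on expectations, since $\theta_s$ contributes at most $C\theta_0$.

Next, let $y$ be a state beyond the first layer, and consider $\sum_{s,a}d(s)\pi(a|s)f_{s,a}(\text{next state }y)$. Its terms are independent and lie in $[0,\Lambda/N]$, and its mean is $d(y)\ge1/(\Lambda S)$. By Chernoff's bound, its relative error exceeds $\eta/(4H)$ with probability at most $2e^{-c\eta^2A}$. The perturbation adds at most $H\theta_0d(y)$ in absolute value. Induction over the layers completes the proof. ∎

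We use the Hellinger distance $\mathsf h(Q,Q')=\big(\sum_w(\sqrt{Q(w)}-\sqrt{Q'(w)})^2\big)^{1/2}\le\sqrt2$. Its square is convex in each argument.

Suppose that $O$ has law $Q_Z$ given $Z$, and marginal law $\bar Q$. Then, with information in nats,

$$\mathbb E\,\mathsf h^2(Q_Z,\bar Q)\le \mathsf I(Z;O).\tag{2}$$

If also $\mathbb E\psi(Z)=0$, then

$$\|\mathbb E[\psi\mid O]\|_2^2\le4\,\mathbb E\big[\|\psi\|^2\,\mathsf h^2(Q_Z,\bar Q)\big].\tag{3}$$

Inequality (2) holds because squared Hellinger distance is at most relative entropy. For (3), Cauchy–Schwarz gives

$$\big\|\mathbb E[\psi\,(Q_Z(w)-\bar Q(w))]\big\|^2\le\mathbb E\Big[\|\psi\|^2\big(\sqrt{Q_Z(w)}-\sqrt{\bar Q(w)}\big)^2\Big]\cdot4\bar Q(w).$$

Divide by $\bar Q(w)$ and sum over $w$.

## Appendix B: Error of Batch TD(0)

*Proof of Theorem 1.* Let $n(s)$ count the visits to $s$. Let $\bar e(s)$ be the average of $e_s$ over those visits, or zero if there are none. Let $\hat G$ belong to the empirical MRP. When every state is visited, subtracting the Bellman equations gives

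$$\hat v-v=\sum_s\hat G_s\,\bar e(s).\tag{4}$$

Condition on all episodes up to their arrival in a layer. This fixes the terms of (4) from earlier layers, and fixes $\hat G_s$ and $n(s)$ in the current layer. The $\bar e(s)$ of visited states in this layer are independent and centered, with variances $V(s)/n(s)$. The terms are therefore orthogonal, and the right side of (4) has second moment

$$\sum_s\mathbb E\big[\|\hat G_s\|^2V(s)/n(s);\ n(s)>0\big].$$

The visit probabilities of the empirical MRP are $n(s)/m$. By the Chernoff and Hoeffding bounds, it is $\eta$-close to the true MRP with probability at least $1-m^{-4}$ once $m\ge C_\eta S\log m$. Lemma 1 then gives $\mathbb E\operatorname{MSVE}\le(R_{\rm TD}+C\eta S)/m+CSm^{-4}$. Take $\eta$ small.

Here and in Appendix D, rounding to multiples of $m^{-5}$ uses $O(\log m)$ bits per register. It changes the estimates by at most $Cm^{-4}$, which the stated bounds absorb. ∎

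## Appendix C: The Memory Lower Bound

We prove Theorem 2. Fix a small $\varepsilon>0$, to be rescaled at the end. The hypotheses imply $A\ge C_\varepsilon\log m$, so $A$ is as large as we need. By averaging we may fix the algorithm's random bits, and we may clip its output to $[0,H]$. Unprimed quantities, including the norm, belong to the template.

### C.1 Reduction to a Communication Game

Put

$$L=\lfloor\log(1/\kappa)\rfloor,\qquad J=2^L\Big\lceil\frac m{\varepsilon N}\Big\rceil,\qquad\lambda=\frac m{JN}.$$

Then $2^L\lambda\in[\varepsilon/2,\varepsilon]$ and $\lambda\in[\varepsilon\kappa/2,2\varepsilon\kappa]$. For $i=(s,a)$ let

$$\lambda_i=(1+\varepsilon)\frac mJ\,d(s)\pi(a|s)\in[\lambda/\Lambda,\,2\Lambda\lambda].$$

There are $J$ players. Given the resampled MDP, player $j$ receives independent counts $n_{jio}\sim\operatorname{Poisson}(\lambda_iq'_i(o))$ and private random bits. We call these the player's input. The players speak in cyclic order for $P$ rounds. Each message has $M$ bits and depends only on the speaker's input and the preceding message. The last message determines $\hat v$.

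The players can simulate the algorithm. Each shuffles its transitions from state $s$ into a stack of independent draws, whose size is Poisson with mean $(1+\varepsilon)md(s)/J$. It builds its share of the batch, at most $\lceil m/J\rceil$ episodes, by drawing initial states and popping these stacks. On each turn it runs the algorithm over these episodes and sends the memory onward.

Extending the stacks indefinitely would produce a true batch, so the simulation is exact unless a stack runs out. By Lemma 2 we may assume $d'\in(1\pm\varepsilon/4)d$. The demand on a stack is then binomial with mean at most $(1+\varepsilon/2)md(s)/J$. Also $md(s)/J\ge\varepsilon PM/(2\Lambda S)$, which is a large multiple of $\varepsilon^{-2}\log m$. By Chernoff's bound, no stack runs out except with probability $m^{-3}$.

The output of the game therefore satisfies

$$\|\hat v-v'\|_2^2\le(1+\varepsilon)\,\mathbb E\operatorname{MSVE}+Cm^{-3}.\tag{5}$$

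### C.2 The Score and Its Decomposition

Let $\mathbf g_s=G_s/(m\,d(s))$, so that $\|\mathbf g_s\|^2\le CS/m^2$. Let $p$ be the joint density of $\theta$ and the counts given $f$, and define

$$t=\sum_s\mathbf g_s\,\partial_{\theta_s}\log p.$$

Differentiating the Bellman equation gives

$$\partial_{\theta_s}v'=G'_s\sum_o\bar q_s(o)e_s(o)\big(r+\gamma v'(s')\big).$$

Here $G'_s$ is multilinear in the outcome laws of earlier layers, and $v'(s')$ in those of later layers. The layers are independent and their means are those of the template. Thus $\mathbb E\,\partial_{\theta_s}v'=G_sV(s)$.

The prior vanishes at $\pm\theta_0$, so integration by parts gives $\mathbb E\langle\hat v-v',t\rangle=R_{\rm TD}/m$. Let $\mathcal G$ be generated by $\theta$, $f$ and the last message. By Cauchy–Schwarz,

$$\|\hat v-v'\|_2^2\ \ge\ \frac{(R_{\rm TD}/m)^2}{\|\mathbb E[t\mid\mathcal G]\|_2^2}.\tag{6}$$

Now split each outcome law as

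$$q'_i=(f_i-\delta\bar q_s)+\mu_s,\qquad\mu_s=\bar q_s\,(\delta+\theta_se_s).$$

The two parts have masses $1-\delta$ and $\delta$, and $\delta\bar q_s/2\le\mu_s\le2\delta\bar q_s$. Accordingly, split each Poisson count into independent counts of *ordinary* transitions and *slips*. Write $n^{\rm slip}_{jio}$ for the latter. The players do not see these marks.

Let $\tilde e_s=e_s/(1+\theta_se_s)$. The likelihood part of $\partial_{\theta_s}\log p$ is $\sum_{j,a,o}(n_{jio}-\lambda_iq'_i(o))\,\bar q_s(o)e_s(o)/q'_i(o)$, and

$$\frac{\bar q_se_s}{q'_i}=\tilde e_s+\frac{\tilde e_s(\bar q_s-f_i)}{q'_i}.$$

Given the unmarked counts, each transition is a slip with probability $\mu_s(o)/q'_i(o)$. Consequently $\mathbb E[t\mid\mathcal G]=\mathbb E[t_0+t_1+t_2\mid\mathcal G]$, where $t_0$ is the contribution of the prior and

$$t_1=\sum_{j,i,o}\mathbf g_s\big(n_{jio}-\lambda_iq'_i(o)\big)\tilde e_s(o),\qquad t_2=\sum_{j,i}\xi_{ji},$$

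$$\xi_{ji}=\mathbf g_s\sum_o\big(n^{\rm slip}_{jio}-\lambda_i\mu_s(o)\big)\frac{\tilde e_s(o)\,(\bar q_s(o)-f_i(o))}{\mu_s(o)}.$$

The last fraction is at most $C/\delta$ in absolute value, and it has mean zero over $f_i$.

The prior of $\theta_s$ has Fisher information $10/\theta_0^2$. Since $m\ge N/\delta^2$,

$$\|t_0\|_2^2\le\frac{CS^2\sqrt A}{m^2\delta^2}\le\frac{CS}{m\sqrt A}\le\frac{\varepsilon S}m.\tag{7}$$

The mean of $q'_i$ over $f_i$ is $\bar q_s(1+\theta_se_s)$. The Poisson variances therefore give

$$\|t_1\|_2^2=(1+\varepsilon)\sum_s\frac{\|G_s\|^2}{m\,d(s)}\,\mathbb E\sum_o\frac{\bar q_s(o)e_s(o)^2}{1+\theta_se_s(o)}\le\frac{(1+C\varepsilon)R_{\rm TD}}m.\tag{8}$$

It remains to show that the last message says little about $t_2$. From now on we condition on $\theta$. All bounds are uniform in it.

### C.3 Decomposition by Time Scale

For $\ell=0,\dots,L$, partition the players into consecutive intervals $I$ of length $2^\ell$, and put $\lambda_I=2^\ell\lambda\le\varepsilon$. Let $\xi_{Ii}=\sum_{j\in I}\xi_{ji}$.

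Let $z_{Ii}$ indicate that $I$ contains an ordinary transition of pair $i$. For $\ell<L$, let $z^*_{Ii}$ be the same indicator for the dyadic sibling of $I$. For $\ell=L$, put $z^*_{Ii}=1$. These indicators are independent of $f$, because the ordinary mass is always $1-\delta$. Telescoping along each player's chain of intervals gives

$$t_2=\sum_{j,i}\xi_{ji}z_{\{j\}i}+\sum_{\ell=0}^L\ \sum_{I\text{ at level }\ell}Z_I,\qquad Z_I=\sum_i\xi_{Ii}(1-z_{Ii})z^*_{Ii}.\tag{9}$$

Given $f$ and the ordinary transitions, the $\xi_{ji}$ are independent and centered. The first sum in (9) therefore has second moment at most

$$JN\cdot\frac{CS}{m^2}\cdot\frac\lambda\delta\cdot\lambda\le\frac{CS}m\cdot\frac\kappa\delta.\tag{10}$$

Divide the intervals into $2L+1$ classes: the left siblings and the right siblings at each level below $L$, and all intervals at level $L$. For an interval $I$, let $U_I$ be the $2P$ messages that enter or leave it. Let $Y_I=(f_i,z^*_{Ii})_i$.

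Fix a class, and condition on $f$ and the marked inputs of all players outside it. The inputs of its intervals are then independent. Each $Z_I$ is a centered function of the marked input of $I$.

Next condition also on all $U_I$ in the class. This determines the last message. It restricts each interval's input separately, so those inputs remain independent. The conditional mean of $Z_I$ then depends only on $(U_I,Y_I)$. For $I\ne I'$, the two conditional means have expected inner product $\mathbb E\langle Z_I,Z_{I'}\rangle=0$. Hence

$$\Big\|\mathbb E\Big[\sum_{I\text{ in the class}}Z_I\ \Big|\ \mathcal G\Big]\Big\|_2^2\le\sum_{I\text{ in the class}}\|\mathbb E[Z_I\mid U_I,Y_I]\|_2^2.\tag{11}$$

### C.4 A Two-Party Inequality

**Lemma 3.** *Let $(X_i,Y_i,W_i)$, $i=1,\dots,N$, be independent discrete triples, with $X_i$ and $Y_i$ independent given $W_i$. Suppose that*

$$\Pr(U=u\mid X,Y,W)=\mathsf a_u(X)\,\mathsf b_u(Y).$$

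*Let $\psi_i$ be a centered, square-integrable function of the $i$th triple, and put $O_i=(U,W_{-i},X_{<i},Y_{>i})$. Then*

$$\Big\|\mathbb E\Big[\sum_i\psi_i\,\Big|\,U,W,Y\Big]\Big\|_2^2\le\sum_i\Big(\|\mathbb E[\psi_i\mid O_i,W_i,X_i]\|_2^2+\|\mathbb E[\psi_i\mid O_i,W_i,Y_i]\|_2^2\Big).$$

*Moreover, the numbers $D_i=\mathsf I(X_i;O_i\mid Y_i,W_i)+\mathsf I(Y_i;O_i\mid X_i,W_i)$ sum to at most twice the entropy of $U$.*

*Proof.* The vectors $X$ and $Y$ are independent given $(U,W)$. Define

$$\tilde\psi_i=\psi_i-\mathbb E[\psi_i\mid O_i,W_i,X_i]-\mathbb E[\psi_i\mid O_i,W_i,Y_i]+\mathbb E[\psi_i\mid O_i,W_i].$$

By that independence, $\tilde\psi_i$ is centered given $(U,W,X_{<i},Y)$, and also given $(U,W,X,Y_{>i})$. For $k<i$, both $\psi_k$ and $\tilde\psi_k$ are functions of the first tuple. For $k>i$, they are functions of the second. The $\psi_i$ are themselves orthogonal, so the differences $\psi_i-\tilde\psi_i$ are orthogonal.

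The sum of these differences has the same conditional mean given $(U,W,Y)$ as $\sum_i\psi_i$. So the left side is at most $\sum_i\|\psi_i-\tilde\psi_i\|_2^2$. Since $X_i$ and $Y_i$ are independent given $(O_i,W_i)$, the $i$th term equals the two stated terms minus $\|\mathbb E[\psi_i\mid O_i,W_i]\|_2^2$.

Independence of the triples gives $\mathsf I(X_i;O_i\mid Y_i,W_i)\le \mathsf I(X_i;U\mid X_{<i},Y,W)$. These bounds sum to $\mathsf I(X;U\mid Y,W)$. The other half of $D_i$ is handled symmetrically. ∎

### C.5 The Contribution of One Interval

**Lemma 4.** *Let $\rho=\max_i\Pr(z^*_{Ii}=1)$. Then*

$$\|\mathbb E[Z_I\mid U_I,Y_I]\|_2^2\le\frac{CS}{m^2}\Big((\rho+\lambda_I)\frac{PM}\delta+N\rho\lambda_I^2\Big).$$

*Proof.* Let $X_i$ record the marked counts of pair $i$, summed over $I$. Given $X$, the transitions are allocated uniformly among the players of $I$, independently of everything else. Put $Y_i=(f_i,z^*_{Ii})$ and $U=U_I$.

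Then $U$ is the transcript of a two-party protocol between $I$ and the remaining players, with inputs $X$ and $Y$ and independent private randomness. Its law has the form $\mathsf a_u(X)\mathsf b_u(Y)$, where $\mathsf a_u$ does not depend on the marks.

*Step 1: making the inputs conditionally independent.* Toss a fair coin for each $i$. Call $i$ *active* if the coin shows heads and $z_{Ii}=0$. Let $W_i$ contain the coin, whether $i$ is active, and also $Y_i$ when $i$ is inactive.

For an active pair, $X_i$ consists only of slips and is independent of $Y_i$, which keeps its prior law. For an inactive pair, $W_i$ fixes $Y_i$. So Lemma 3 applies to

$$\psi_i=2\cdot\mathbf 1\{i\text{ active}\}\,\xi_{Ii}\,z^*_{Ii},$$

and $\sum_iD_i\le4PM$. Averaging $\sum_i\psi_i$ over the coins gives $Z_I$, so it suffices to bound the right side of Lemma 3. For an active pair, $\psi_i$ is centered in $X_i$ for each $Y_i$, and centered in $Y_i$ for each $X_i$.

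*Step 2: cut and paste.* Fix $i$. Let $Q_{x,y}$ be the law of $O_i$ when the protocol is run with $(X_i,Y_i)=(x,y)$. It depends neither on $W_i$ nor on the marks in $x$. Let $Q_{x,*}$ be its average over the prior law of $y$.

Given $(W_{-i},X_{<i},Y_{>i})$, the remaining inputs of the two parties are independent. Hence each probability $Q_{x,y}(w)$ is a function of $x$ times a function of $y$. This gives

$$\mathsf h(Q_{x,y},Q_{x',y'})=\mathsf h(Q_{x,y'},Q_{x',y}),\tag{12}$$

also when $y$ or $y'$ is $*$. Write $\varnothing$ for no transitions, and $o$ for a single transition with outcome $o$. Define

$$\alpha(x)=\mathsf h(Q_{x,*},Q_{\varnothing,*}),\qquad\beta(y)=\mathsf h(Q_{\varnothing,y},Q_{\varnothing,*}).$$

By (12), $\mathsf h(Q_{x,y},Q_{\varnothing,*})=\mathsf h(Q_{x,*},Q_{\varnothing,y})$. The triangle inequality then gives

$$\mathsf h(Q_{x,y},Q_{\varnothing,*})\le\alpha(x)+\beta(y),\qquad\alpha(o)\le\mathsf h(Q_{o,y},Q_{\varnothing,y})+2\beta(y).\tag{13}$$

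*Step 3: slips receive only a fraction $\delta$ of the information.* The event that the coin shows heads and $X_i=\varnothing$ has probability at least $c$, and is independent of $Y_i$. Applying (2) on this event gives

$$\mathbb E\,\beta(Y_i)^2\le CD_i.\tag{14}$$

Given tails and $Y_i=y$, we have $X_i=\varnothing$ with probability at least $c$. We have $X_i=o$, with either mark, with probability at least $c\lambda_Iq'_i(o)$. Applying (2) and the triangle inequality gives

$$\lambda_I\,\mathbb E\sum_oq'_i(o)\,\mathsf h^2(Q_{o,Y_i},Q_{\varnothing,Y_i})\le CD_i.$$

Combine this with (13), (14) and $\mathbb Eq'_i\ge\bar q_s/2$ to obtain $\lambda_I\sum_o\bar q_s(o)\alpha(o)^2\le CD_i$.

For the rest of the proof, condition on $i$ being active. The number $n$ of slips in $X_i$ is Poisson with mean at most $C\lambda_I\delta$. Since $\mu_s\le2\delta\bar q_s$,

$$\mathbb E[\alpha(X_i)^2;\,n=1]\le C\delta D_i,\qquad\mathbb E[n^2;\,n\ge2]\le C\lambda_I^2\delta^2.\tag{15}$$

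*Step 4: bounding the conditional means.* We have $\|\psi_i\|\le C\|\mathbf g_s\|\,z^*_{Ii}\,\zeta$, where $\zeta=n/\delta+\lambda_I$ and $\mathbb E\zeta^2\le C\lambda_I/\delta$.

Apply (3) once with $X_i$ fixed and once with $Y_i$ fixed. By (13) and convexity, the squared distance from $Q_{x,y}$ to the relevant mixture is at most $C(\alpha(x)^2+\mathbb E\alpha^2+\beta(y)^2)$ in both cases. The $i$th summand in Lemma 3 is therefore at most

$$C\|\mathbf g_s\|^2\Big(\rho\,\mathbb E[\zeta^2\alpha^2]+\rho\,\mathbb E\zeta^2\,\mathbb E\alpha^2+\mathbb E\zeta^2\,\mathbb E\beta^2\Big).$$

Because $\alpha(\varnothing)=0$ and $\alpha^2\le2$, (15) gives

$$\mathbb E[\zeta^2\alpha^2]\le C(D_i/\delta+\lambda_I^2),\qquad\mathbb E\alpha^2\le C(\delta D_i+\lambda_I^2\delta^2).$$

With (14), the summand is at most $C\|\mathbf g_s\|^2\big((\rho+\lambda_I)D_i/\delta+\rho\lambda_I^2\big)$. Sum over $i$. ∎

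### C.6 Completing the Proof

Each level has $m/(N\lambda_I)$ intervals. By (11) and Lemma 4, the squared norm contributed by one class is at most

$$\frac{CS}m\Big[\Big(1+\frac\rho{\lambda_I}\Big)\frac\kappa\delta+\rho\lambda_I\Big].$$

Below the top level, $\rho\le C\lambda_I$, so the bracket is at most $C(\kappa/\delta+\lambda_I^2)$. At the top level, it is at most $C(\kappa/(\varepsilon\delta)+\varepsilon)$. The values $\lambda_I$ sum over levels to at most $2\varepsilon$. Thus (9), (10) and the triangle inequality give

$$\|\mathbb E[t_2\mid\mathcal G]\|_2^2\le\frac{CS}m\Big[\Big(L^2+\frac1\varepsilon\Big)\frac\kappa\delta+\varepsilon\Big].$$

Combine this with (7) and (8), using $(x+y)^2\le(1+\sqrt\varepsilon)x^2+2y^2/\sqrt\varepsilon$ and $R_{\rm TD}\le CS$. We obtain

$$m\,\|\mathbb E[t\mid\mathcal G]\|_2^2\le R_{\rm TD}+C\sqrt\varepsilon\,S+C\varepsilon^{-3/2}S\,\frac{\kappa\log^2(2/\kappa)}\delta.$$

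Substituting into (6) and (5), and rescaling $\varepsilon$, proves Theorem 2. ∎

## Appendix D: Error of Batch Windowed PSEC-TD(0)

*Proof of Theorem 3.* There are at most $N/B+H\le Pg$ windows, so $P$ presentations suffice. The credits take at most $4B$ bits in unary, and the other registers take $O(S\log m)$ bits. Also $g\le C/\kappa$, so $k\ge c\kappa m/N$. By the hypotheses, both $B$ and $k$ are large multiples of $\log m$.

*The algorithm rarely aborts.* Pair $i$ occurs in each episode independently with probability $p_i$, where $p_i\Delta\ge4$. Just after credits are issued, its number of unspent credits is

$$c_i=\max\Big\{0,\ \max_{j\ge1}\big(j-\text{occurrences of }i\text{ since the }j\text{th most recent issue}\big)\Big\}.$$

That issue took place $(j-1)\Delta$ episodes earlier. Hence

$$\mathbb E\,e^{c_i}\le1+\sum_{j\ge1}e^{j}e^{-4(1-1/e)(j-1)}\le5.$$

Each episode contains exactly one pair from the layer, so the occurrence indicators are those of independent multinomial trials. Such indicators are negatively associated. In particular, for nonnegative decreasing functions of disjoint subsets of them, the mean of the product is at most the product of the means (Joag-Dev and Proschan, 1983). It follows that

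$$\Pr\Big(\sum_ic_i>3B\Big)\le5^Be^{-3B}\le e^{-B}.$$

A credit remains at the end only if its pair occurs fewer than $k$ times after the last issue. That stretch has at least $T/2$ episodes, so the expected count is at least $4k$, and the probability is at most $e^{-ck}$. A union bound over windows, issues and pairs bounds the probability of aborting by $m^{-3}$.

*Error without aborting.* Consider the version that never aborts and replaces missing transitions by fresh independent draws. Acceptance in a layer depends only on the states and actions in that layer. Given the episodes up to those actions, the accepted outcomes are independent draws from their laws. No transition is accepted twice, since each pair belongs to one window. By induction over layers, this version uses $k$ independent outcomes per pair, independently across all pairs.

Let $\hat G$ belong to the MRP built from these outcomes and $\pi$. Equation (4) holds with $\bar e(s)$ equal to the $\pi$-weighted average of the per-action means of $e_s$. Each $\bar e(s)$ is centered, with variance at most $\Lambda^2\sigma^2(s)/(Ak)$. It is independent of the samples at all other states, and $\hat G_s$ depends only on earlier layers. So the terms of (4) are orthogonal.

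Since $\mathbb E\hat G=G$ and $0\le\hat G\le1$, inequality (1) gives $\mathbb E\|\hat G_s\|^2\le Hd(s)$. Therefore

$$\mathbb E\|\hat v-v\|^2\le\frac C{Ak}\sum_sd(s)\sigma^2(s)\le\frac C{Nk}\sum_s\sigma^2(s)\le\frac{C\,R_{\rm PSEC}}{\kappa m}.$$

Aborting and rounding add at most $m^{-2}$. ∎

## Appendix E: The Corollaries

*Proof of Corollary 1.* Since $R^2/(R+x)\ge R-x$, Theorem 2 bounds the error of every $(P,M)$-algorithm below by $(R_{\rm TD}-\varepsilon S/2)/m$, for a suitable $C_\varepsilon$.

By Lemmas 1 and 2, except with probability $m^{-4}$ the resampled MDP is $2\Lambda$-regular and has $R'_{\rm TD}\le R_{\rm TD}+\varepsilon S/4$. Theorem 1 then bounds the average error of batch TD(0) above by $(R_{\rm TD}+\varepsilon S/2)/m$. ∎

*Proof of Corollary 2.* For the upper bound, use batch TD(0) if $\kappa\le\delta$ and Algorithm 1 otherwise, and apply Theorems 1 and 3.

Now consider a slippery template with $R_{\rm TD}\ge cS$. In every member of its resampled family, each action has an outcome of probability at least $1-\delta$. So $\sigma^2(s)\le\delta H^2$, and the member's $R_{\rm PSEC}$ is at most $\delta H^3S$. By Lemma 2, the upper bound also holds on average over this family.

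Theorem 2 with a fixed $\varepsilon$ gives the lower bound for the family. In both directions the term $m^{-2}$ is absorbed, because $m\ge N/\delta^2$ and $A$ is large.

Finally, take $H=1$ with a uniform initial state and a uniform policy. At each state let $\lfloor A/2\rfloor$ actions pay 1 and the rest pay 0, and make this MDP slippery. It is $\delta$-noisy for $\Lambda\ge3$ and has $R_{\rm TD}\ge2S/9$. Every member of its family is $\Lambda$-regular with $R_{\rm PSEC}\le\delta S$. The worst-case error is at least the average over this family, which proves the lower bound on $\mathcal E^*$. ∎
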